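\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\SAT}{\mathtt{SAT}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}

\title{Degrees of Freedom for Critical Random 2-SAT:\\ A Short Counting Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The random $2$-SAT problem is critical when it has $n$ variables and $n$ clauses. Basse-O'Connor and Skj{\o}tt proved that it then has $n^{1/3}$ degrees of freedom in a weak sense: up to factors $n^{\pm\varepsilon}$, this is how many variables can be given prescribed values before satisfiability is lost. We give a short, self-contained proof, which also removes the factors $n^{\pm\varepsilon}$. If $f$ variables are fixed in advance, then the probability of satisfiability changes by $O(f/n^{1/3})$, stays bounded away from zero when $f=O(n^{1/3})$, and tends to zero when $f/n^{1/3}\to\infty$. The main step is one exact identity, which compares the set of forced literals with a reachable set in a subcritical random digraph.
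\end{abstract}

\section{Introduction}

\subsection{Background and motivation}

A $2$-CNF formula $\varphi$ is a conjunction of clauses, each of which is the disjunction of two literals on different variables. We write $\varphi\in\SAT$ if some assignment makes every clause true. The random $2$-SAT model $F_2(n,m)$ consists of $m$ independent clauses, each uniform among the $4\binom n2$ clauses on $n$ variables. Its phase transition occurs at clause density $m/n=1$ \cite{CR92,Goe96}, in a window of width $\Theta(n^{-1/3})$ \cite{BBC01}.

One way to measure how constrained a formula is, proposed in \cite{BOOS25}, is to ask how many variables can be given prescribed values before it becomes unsatisfiable. At a fixed density in $(0,1)$ the answer is of order $n^{1/2}$ \cite{BOOS25}. Basse-O'Connor and Skj{\o}tt \cite{BOS25} showed that the exponent drops to $1/3$ at density one. Their proof follows the unit-propagation algorithm through polynomially many rounds. In this paper we look only at the final output of the algorithm, whose distribution can be found by counting.

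\subsection{Main result}

Literals are identified with the elements of $\pm[n]=\{\pm1,\dots,\pm n\}$, where $-\ell$ is the negation of $\ell$. A set of literals is \emph{consistent} if it contains no pair $\ell,-\ell$. For a consistent set $\cL$, let $\varphi_\cL$ be the formula $\varphi$ with all literals of $\cL$ set to \texttt{true}. The following is Definition 1 of \cite{BOS25} in the case of critical $2$-SAT.

\begin{definition}\label{def}
Let $\Phi\sim F_2(n,n)$. Critical random $2$-SAT has $f_\star(n)$ degrees of freedom weakly if, for all $\varepsilon>0$ and all non-random consistent sets $\cL\subseteq\pm[n]$ of size $f=f(n)$:
\begin{enumerate}[label=(\arabic*)]
\item $f=O(f_\star n^{-\varepsilon})$ implies $\liminf_{n\to\infty}\PP(\Phi_\cL\in\SAT)=\liminf_{n\to\infty}\PP(\Phi\in\SAT)>0$;
\item $f=\Omega(f_\star n^{\varepsilon})$ implies $\lim_{n\to\infty}\PP(\Phi_\cL\in\SAT)=0$.
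\end{enumerate}
\end{definition}

\begin{theorem}[\cite{BOS25}]\label{thm weak}
Critical random $2$-SAT has $n^{1/3}$ degrees of freedom weakly.
\end{theorem}

Our proof gives the following stronger statement. The constants are not optimized.

\begin{theorem}\label{thm main}
Let $\Phi\sim F_2(n,n)$, let $\cL\subseteq\pm[n]$ be a non-random consistent set of size $f=f(n)$, and put $\beta=f/n^{1/3}$. There is an absolute constant $n_0$ such that the following holds.
\begin{enumerate}[label=(\arabic*)]
\item If $n\ge n_0$, then $0\le\PP(\Phi\in\SAT)-\PP(\Phi_\cL\in\SAT)\le 9\beta$.
\item If $n\ge n_0$ and $f\le n/4$, then $\PP(\Phi_\cL\in\SAT)\le 6\exp(-\beta^{3/2}/16)$.
\item If $t\ge65$ is a constant and $\beta\le t^2$ for all $n$, then $\liminf_{n\to\infty}\PP(\Phi_\cL\in\SAT)\ge e^{-t^3}/16$.
\end{enumerate}
\end{theorem}

Theorem \ref{thm weak} follows. Part (1) shows that the two lower limits in Definition \ref{def} agree whenever $\beta\to0$, and part (3) with $\cL=\emptyset$ shows that they are positive. Part (2) gives $\PP(\Phi_\cL\in\SAT)\to0$ whenever $\beta\to\infty$. If $f>n/4$, we first shrink $\cL$ to $\lfloor n/4\rfloor$ elements, which cannot decrease this probability.

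\subsection{Related work}

The original proof of Theorem \ref{thm weak} constructs a modified unit-propagation process for each of the two regimes, and controls the number of unit clauses in all rounds simultaneously. It uses conditional moment estimates, optional sampling, a Poisson approximation and the survival estimate for critical Galton--Watson trees. The positivity in Definition \ref{def} (1) is quoted there from the scaling-window theorem of \cite{BBC01}. We need none of these ingredients, and we prove the positivity as well. Apart from counting, we use only Markov's inequality and the central limit theorem for a Poisson variable.

Ravelomanana \cite{Rav26} has recently determined the limiting probability of satisfiability throughout the critical window. Corollary 5.20 of that paper identifies the limit when $f/n^{1/3}$ converges to a finite constant, in the model where each clause is included independently. At that scale it gives an exact limit, whereas Theorem \ref{thm main} gives only bounds. It is part of a much longer analysis, based on exact enumeration, Airy asymptotics and Brownian trees.

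Our argument borrows several ideas. The implication digraph and Fact \ref{fact} are classical \cite{EIS76,APT79}. Bollob\'as, Borgs, Chayes, Kim and Wilson \cite{BBC01} relate the set of literals implied by a single literal to a component of a random graph, and \eqref{eq a} extends their exact formula for this set to $f$ literals. Dividing two formulas of this kind with different numbers of vertices, so that the unknown factor cancels, is the change of measure that R\'ath \cite[Lemma 2.1]{Rat18} uses for Erd\H{o}s--R\'enyi components. Lemma \ref{lemma sub} is a version of the bicycle count of Chv\'atal and Reed \cite{CR92}. What we add is the observation that a change of measure between $2$-SAT and a random digraph on slightly fewer than $2n$ vertices leads to all three parts of Theorem \ref{thm main}.

\section{Preliminaries}

\subsection{Fixing variables and unit propagation}

The \emph{implication digraph} of a $2$-CNF formula $\varphi$ has vertex set $\pm[n]$, and each clause $(u\vee v)$ contributes the arcs $-u\to v$ and $-v\to u$. Let $\cR(\varphi,\cL)$ be the set of literals reachable from $\cL$, including those of $\cL$. These are the literals forced by unit propagation. For a set $S$ of literals, write $-S=\{-\ell:\ell\in S\}$ and $\pm S=S\cup(-S)$, and let $\varphi^S$ consist of the clauses of $\varphi$ that have no literal in $\pm S$.

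\begin{fact}\label{fact}
Let $\cL$ be consistent and $S=\cR(\varphi,\cL)$. If $S$ is inconsistent, then $\varphi_\cL\notin\SAT$. If $S$ is consistent, then
\[
\varphi_\cL\in\SAT\iff\varphi\in\SAT\iff\varphi^S\in\SAT .
\]
\end{fact}

\begin{proof}
A solution of $\varphi$ that makes $\cL$ true makes $S$ true, which gives the first claim. In the second, the implications from left to right are clear. A clause with one literal in $-S$ has its other literal in $S$, so making $S$ true satisfies every clause outside $\varphi^S$. Hence a solution of $\varphi^S$ yields a solution of $\varphi_\cL$.
\end{proof}

\subsection{The random SAT problem with a Poisson number of clauses}

Take an infinite sequence of independent uniform clauses, and let $M\sim\text{Poisson}(n-1)$ be independent of it. Let $\Phi\sim F_2(n,n)$ consist of the first $n$ clauses and $\Psi$ of the first $M$. The multiplicities in $\Psi$ of the $2n(n-1)$ possible clauses are independent Poisson variables with mean $1/(2n)$. In particular, the clauses appear in $\Psi$ independently, each with probability
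\[
p=1-e^{-1/(2n)}\le\frac1{2n}.
\]
From now on $\cL$ is a non-random consistent set of size $f$, and
\[
a_k=\PP\big(\cR(\Psi,\cL)\text{ is consistent and has size }k\big),\qquad f\le k\le n .
\]
We have $\cR(\Psi,\cL)\subseteq\cR(\Phi,\cL)$ on the event $\{M\le n\}$, and the reverse inclusion on $\{M\ge n\}$. Both events are independent of $\Phi$. By the central limit theorem, both have probability at least $1/3$ for large $n$. For such $n$,
\begin{align}
\PP\big(\cR(\Phi,\cL)\text{ is consistent}\big)&\le 3\sum\nolimits_k a_k,\label{eq cons}\\
\PP\big(\cR(\Phi,\cL)\text{ is inconsistent}\big)&\le 3\Big(1-\sum\nolimits_k a_k\Big).\label{eq incons}
\end{align}

\subsection{Sketch of proof}

We compare $a_k$ with the probability $b_k$ that $f$ given vertices reach exactly $k$ vertices in a random digraph with $2n-d$ vertices and arc probability $p$. Here $d$ is a free parameter. The ratio $a_k/b_k$ is an explicit product. An upper bound on it gives part (2) of Theorem \ref{thm main}, because the $b_k$ sum to one. A lower bound gives part (1), because the digraph is subcritical and so reachable sets are small on average. Together, the two bounds show that for suitable $f$ the forced set is consistent and larger than $2n^{2/3}$ with probability bounded away from zero. Removing it leaves a subcritical formula, and this gives part (3).

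\section{Main estimates of the probability}

We state two lemmas and deduce Theorem \ref{thm main} from them. They are proved in Section \ref{sec proofs}.

\subsection{Technical lemmas}

\begin{lemma}\label{lemma comp}
Let $d$ be an integer with $1\le f\le d\le n/2$, and let $K\ge0$. Then
\begin{align}
\sum_{k\le d}a_k&\ge\exp\Big(-\frac{fd}{2n}\Big)\Big(1-\frac{2nf}{d^2}\Big),\label{eq lower}\\
\sum_{k\le K}a_k&\le\exp\Big(\frac12-\frac{fd}{4n}+\frac{d^2\min\{K,d\}}{2n^2}\Big).\label{eq upper}
\end{align}
\end{lemma}

The second lemma is needed only for part (3).

\begin{lemma}\label{lemma sub}
If $S$ is a non-random consistent set of size $k\ge1$, then $\PP(\Psi^S\notin\SAT)\le 2n^2/k^3$.
\end{lemma}

\subsection{The probability when many variables are fixed}

\begin{proof}[Proof of Theorem \ref{thm main} (2)]
We may assume $f\ge1$. Take $d=\lfloor\sqrt{fn}/2\rfloor$. As $f\le n/4$, we have $f\le d\le n/2$. Also $d^3/(2n^2)\le fd/(8n)$. Now Fact \ref{fact}, \eqref{eq cons}, and \eqref{eq upper} with $K=n$ give
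\[
\PP(\Phi_\cL\in\SAT)\le3\exp\Big(\frac12-\frac{fd}{8n}\Big)\le3\exp\Big(\frac12+\frac{f}{8n}-\frac{\beta^{3/2}}{16}\Big)\le6\exp\Big(-\frac{\beta^{3/2}}{16}\Big).\qedhere
\]
\end{proof}

\subsection{The probability when few variables are fixed}

\begin{proof}[Proof of Theorem \ref{thm main} (1)]
The difference is clearly non-negative, and for the upper bound we may assume $1\le f\le n^{1/3}$. By Fact \ref{fact}, the events $\{\Phi\in\SAT\}$ and $\{\Phi_\cL\in\SAT\}$ can differ only when $\cR(\Phi,\cL)$ is inconsistent. Thus \eqref{eq incons}, and \eqref{eq lower} with $d=\lceil n^{2/3}\rceil$, give
\[
\PP(\Phi\in\SAT)-\PP(\Phi_\cL\in\SAT)\le3\Big(\frac{fd}{2n}+\frac{2nf}{d^2}\Big)\le9\beta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm main} (3)]
Enlarging $\cL$ cannot increase the probability, so we may assume that $n$ is large and $f=\lfloor t^2n^{1/3}\rfloor$. Put $d=\lceil 2tn^{2/3}\rceil$ and $K=2n^{2/3}$. Apply \eqref{eq lower} as it stands, and \eqref{eq upper} with $4d$ in place of $d$. Since $t\ge65$, subtracting gives
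\begin{equation}\label{eq large}
\liminf_{n\to\infty}\sum_{K<k\le d}a_k\ \ge\ \tfrac12e^{-t^3}-e^{1/2-2t^3+64t^2}\ \ge\ \tfrac14e^{-t^3}.
\end{equation}

Fix a consistent set $S\supseteq\cL$ of size $k\in(K,d]$, and condition on $\cR(\Psi,\cL)=S$. This event depends only on the clauses with a literal in $-S$, as no other clause gives an arc starting in $S$. At least $k-f$ of these clauses are present, namely a clause $(-u\vee v)$ with $u\in S$ for each $v\in S\setminus\cL$.

There are at least $2(n-1)(n-k)$ other possible clauses, and the conditioning does not affect their multiplicities. Hence $M\ge k-f+X$, where $X$ is Poisson with mean at least $n-k-1$. As $d=o(n)$ and $f=o(\sqrt n)$, the central limit theorem shows that $M\ge n$ has conditional probability at least $1/2-o(1)$, uniformly in $S$. The law of $\Psi^S$ is also unaffected, so by Lemma \ref{lemma sub} the conditional probability that $\Psi^S\notin\SAT$ is at most $2n^2/K^3=1/4$.

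So with conditional probability at least $1/4-o(1)$ we have both $M\ge n$ and $\Psi^S\in\SAT$. In that case $\Phi$ is a sub-formula of $\Psi$, and $\Psi_\cL\in\SAT$ by Fact \ref{fact}, so $\Phi_\cL\in\SAT$. Summing over $S$ and using \eqref{eq large} completes the proof.
\end{proof}

\section{Proofs}\label{sec proofs}

\subsection{Proof of Lemma \ref{lemma comp}}

Let $D(N,p)$ be the random digraph on $N$ vertices in which the $N(N-1)$ possible arcs appear independently with probability $p$. Let $g_k>0$ be the probability that every vertex of $D(k,p)$ is reachable from a given set of $f$ vertices.

Fix a consistent set $S\supseteq\cL$ of size $k$. We have $\cR(\Psi,\cL)=S$ exactly when the following two events occur.
\begin{itemize}
\item \emph{All of $S$ is reachable from $\cL$ along arcs inside $S$.} The arcs $u\to v$ inside $S$ come from pairwise different clauses $(-u\vee v)$, so this event has probability $g_k$.
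\item \emph{No arc leaves $S$.} This forbids the $2k(n-k)$ clauses with one literal in $-S$ and one outside $\pm S$, and the $\binom k2$ clauses with both literals in $-S$.
\end{itemize}
The two events involve disjoint sets of clauses, so they are independent. Summing over $S$ gives
\begin{equation}\label{eq a}
a_k=2^{k-f}\binom{n-f}{k-f}\,g_k\,(1-p)^{2k(n-k)+\binom k2}.
\end{equation}
Let $Z$ be the number of vertices reachable from a given set of $f$ vertices in $D(2n-d,p)$, the set itself included. The same reasoning gives
\begin{equation}\label{eq b}
b_k:=\PP(Z=k)=\binom{2n-d-f}{k-f}\,g_k\,(1-p)^{k(2n-d-k)}.
\end{equation}

Divide \eqref{eq a} by \eqref{eq b}. The factor $g_k$ cancels, and the exponents of $1-p=e^{-1/(2n)}$ differ by $kd-k(k+1)/2=-k+\sum_{i=0}^{k-1}(d-i)$. Thus, for $f\le k\le n$,
\begin{equation}\label{eq ratio}
\log\frac{a_k}{b_k}=\frac{k}{2n}-\sum_{i=0}^{f-1}\frac{d-i}{2n}+\sum_{i=f}^{k-1}h_i,
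\end{equation}
where
\[
h_i=\log\frac{2n-2i}{2n-d-i}-\frac{d-i}{2n}=\int_{2i}^{d+i}\frac{x}{2n(2n-x)}\,\mathrm{d}x .
\]
The integrand is positive, so $h_i\le0$ when $i\ge d$. When $i<d$ we have $x\le d+i\le n$ in the integral, and therefore
\[
0\le h_i\le\frac{(d-i)(d+i)}{2n^2}\le\frac{d^2}{2n^2}.
\]
Moreover, since $f\le d$, the first sum in \eqref{eq ratio} lies between $fd/(4n)$ and $fd/(2n)$. Consequently,
\[
a_k\le b_k\exp\Big(\frac12-\frac{fd}{4n}+\frac{d^2\min\{k,d\}}{2n^2}\Big)\quad(k\le n),
\qquad
a_k\ge b_k\exp\Big(-\frac{fd}{2n}\Big)\quad(k\le d).
\]
The first inequality gives \eqref{eq upper}, because $\sum_kb_k=1$. To use the second, count the paths that start at the $f$ given vertices:
\[
\mathbb{E}[Z]\le f\sum_{r\ge0}\big((2n-d)p\big)^r\le f\sum_{r\ge0}\Big(1-\frac d{2n}\Big)^r=\frac{2nf}{d}.
\]
Markov's inequality yields $\sum_{k\le d}b_k\ge1-2nf/d^2$, and \eqref{eq lower} follows. \qed

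\subsection{Proof of Lemma \ref{lemma sub}}

Suppose that $\Psi^S\notin\SAT$, and let $\psi$ be a minimal unsatisfiable sub-formula. Let $\ell$ be any literal whose variable occurs in $\psi$. The set $T=\cR(\psi,\{\ell\})$ is inconsistent, since otherwise the proper sub-formula $\psi^T$ would be unsatisfiable by Fact \ref{fact}. So in the digraph of $\psi$ there are paths from $\ell$ to some literal $v$ and to $-v$. Reversing and negating the second path gives a path from $v$ to $-\ell$. Hence every such $\ell$ reaches $-\ell$, and in particular has an outgoing arc.

Among all paths in this digraph from a literal to its negation, choose a shortest one, $w_0\to w_1\to\dots\to w_r=-w_0$. Then $w_1,\dots,w_r$ lie on different variables. Continue the walk along arbitrary arcs, and stop at the first literal $w_{s+1}$ whose variable already occurs among $w_1,\dots,w_s$. With $W=\{w_1,\dots,w_s\}$, we have found a walk $w_0\to\dots\to w_{s+1}$ such that
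\begin{equation}\label{eq bicycle}
w_1,\dots,w_s\notin\pm S\text{ lie on different variables},\qquad w_0\in-W,\qquad w_{s+1}\in\pm W .
\end{equation}

For each $s$, at most $(2(n-k))^s\cdot s\cdot2s$ sequences satisfy \eqref{eq bicycle}. For any of them, the $s+1$ clauses $(-w_i\vee w_{i+1})$, $0\le i\le s$, are different. Indeed, the clause with $i=0$ has no literal in $-W$, the clause with $i=s$ contains $-w_s$, and for $0<i<s$ the only literal in $-W$ is $-w_i$. So the sequence is a walk in the digraph of $\Psi$ with probability at most $(2n)^{-s-1}$. Since $\sum_{s\ge1}s^2x^s\le2/(1-x)^3$ for $0\le x<1$, we conclude that
\[
\PP(\Psi^S\notin\SAT)\le\frac1n\sum_{s\ge1}s^2\Big(1-\frac kn\Big)^s\le\frac{2n^2}{k^3},
\]
as claimed. \qed

\end{document}
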